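\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Sharp Shrinking Factor for the Domain of Pseudoconvex
Polynomial Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Domain of Pseudoconvex Polynomial Optimization Problems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a weakly homogeneous function that is bounded from below on a
closed convex set $K$. Hieu proved that if $f$ is differentiable and convex,
then $f+\ip{u}{\cdot}$ has a nonempty, bounded, and upper semicontinuous set
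of minimizers for $u$ in the interior of the domain
$(K^\infty)^*-\nabla f(K)$. We determine how far this extends to pseudoconvex
functions. It fails for a cubic on a half-strip. For polynomials of degree at
most $d$, it holds once the domain is shrunk by a factor $\kappa_d$, which is
independent of the dimension and is defined by a univariate extremal problem.
We prove that $\kappa_2=1$, $\kappa_3=4/3$, and
$d^2/900\le\kappa_d\le(d+2)^2/8$. For every unbounded $K$ containing no line,
the best factor is exactly $\kappa_d$ if some linear function is bounded and
nonconstant on $K$, and it is $1$ otherwise. For pseudoconvex weakly
homogeneous functions in general, no factor suffices.
\end{abstract}

\section{Introduction}

Weakly homogeneous maps were studied in variational inequalities by Gowda and
Sossa \cite{GS}. Hieu \cite{H} developed a version for optimization, which
covers all polynomials, and considered the minimization of
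$f_u:=f+\ip{u}{\cdot}$ on an unbounded closed convex set $K\subset\R^n$.
Following the theory of affine variational inequalities \cite{FP,GP}, he
attached to this problem the \textit{domain}
$$\D(K,f):=(K^\infty)^*-\nabla f(K).$$
If $f$ is differentiable, convex, and bounded from below on $K$, then the
solution set is nonempty and bounded for $u\in\inte\D(K,f)$, and it depends
upper semicontinuously on $u$ there \cite[Theorems 5.2 and 6.2]{H}. The
existence proof rests on a criterion that needs only pseudoconvexity
\cite[Theorem 4.2]{H}. Convexity is assumed because the criterion is applied
to $f_u$, and adding a linear function may destroy pseudoconvexity (see
\cite{PA}). This raises the question of how much of the two theorems survives
when $f$ is merely pseudoconvex.

We answer it by finding the factor by which the domain must be shrunk. Let
$\kappa_d$ be the supremum of $a(0)/a(1)$ over the polynomials $a$ of degree
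at most $d-1$ such that $a>0$ and $1/a$ is concave on $[0,1]$. If $f$ is a
polynomial of degree at most $d$ that is pseudoconvex, or just quasiconvex,
and bounded from below on $K$, then both conclusions hold on
$\kappa_d^{-1}\inte\D(K,f)$ (Theorem \ref{thm:domain}). Suppose that $K$
contains no line. If some linear function is bounded and nonconstant on $K$,
then no smaller constant can replace $\kappa_d$. Otherwise no shrinking is
needed in any degree (Theorem \ref{thm:sharp}). Finally,
$$\kappa_2=1,\qquad \kappa_3=\frac43,\qquad
\frac{d^2}{900}\le\kappa_d\le\frac{(d+2)^2}{8}$$
(Theorem \ref{thm:order}). So the first failure occurs in degree three, and the
loss is quadratic in the degree already in the plane. Without polynomiality
the conclusion can fail for every factor (Example \ref{ex:analytic}). We do not
obtain a closed form of $\kappa_d$ for $d\ge4$. For sets that contain a line
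and require shrinking, we locate the best factor only between $\kappa_{d-1}$
and $\kappa_d$.

The earlier results known to us assume convexity or concern small
perturbations. For convex functions, solvability is governed by the conjugate
and the recession function; see \cite{AT} and, for behavior at the boundary,
\cite{N}. Lara, Tuyen, and Nghi \cite{LTN} use asymptotic functions to prove
stability under small linear perturbations, including for robustly quasiconvex
functions. A polynomial that is convex on $\R^n$ and affine on one line has the
same slope on all parallel lines \cite{BK}. Lee, Li, and Pham
\cite[Lemma 2.3]{LLP} find directions of low degree for such polynomials by
bounding coefficients on long segments, and our Lemma \ref{lm:direction} uses
the same idea. In our setting the slopes on parallel rays can differ. The
domain is controlled by the largest of them, whereas we show that solvability
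is controlled by the smallest. The constant $\kappa_d$ measures the gap.

Section \ref{sec:pre} fixes the notation. Slopes at infinity are computed in
Section \ref{sec:slope}, and the existence and stability theorems follow in
Section \ref{sec:exist}. Section \ref{sec:sharp} contains the counterexamples,
and Section \ref{sec:order} estimates $\kappa_d$.

\section{Preliminaries}\label{sec:pre}

For a nonempty closed convex set $K\subset\R^n$, the asymptotic cone $K^\infty$
consists of the limits of sequences $x^k/t_k$ with $x^k\in K$ and
$t_k\to+\infty$. A vector $v$ lies in $K^\infty$ if and only if $K$ contains
one ray, or equivalently every ray, that starts in $K$ and has direction $v$
\cite{AT}. For a cone $V$ we write
$V^*:=\{u:\ip uv\ge0 \text{ for all } v\in V\}$.

The problem of minimizing $f$ on $K$ is denoted by $\OP(K,f)$ and its solution
set by $\Sol(K,f)$. As in \cite{H}, we put
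$$\Sa(u):=\Sol(K,f_u),\qquad \Rc(K,f):=\{u\in\R^n:\Sa(u)\ne\emptyset\}.$$
The map $\Sa$ has a closed graph when $f$ is continuous. Hence it is upper
semicontinuous wherever it is locally bounded \cite[Theorem 5.19]{RW}.

A continuous function $f$ on $\R^n$ is \textit{weakly homogeneous} of degree
$\alpha>0$ relative to $K$ if $f(x)-h(x)=o(\|x\|^\alpha)$ on $K$ for some
continuous $h$ that is positively homogeneous of degree $\alpha$. Polynomials
of degree at most $d$ have this property with $\alpha=d$.

A differentiable $f$ is \textit{pseudoconvex} on an open set $U$ if
$f(y)<f(x)$ implies $\ip{\nabla f(x)}{y-x}<0$ for all $x,y\in U$. It is
\textit{quasiconvex} on $K$ if all the sets
$$K_T:=\{x\in K:f(x)\le T\},\qquad T\in\R,$$
are convex. Pseudoconvexity on an open set containing $K$ implies
quasiconvexity on $K$.

\begin{remark}\label{rmk:ratio}
We recall a standard fact. If $\varphi>0$ is convex, $\omega>0$ is concave, and
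both are differentiable on an open convex set $U$, then $f=\varphi/\omega$ is
pseudoconvex on $U$. Indeed, let $f(y)<f(x)$. The convex function
$\varphi-f(x)\omega$ vanishes at $x$ and is negative at $y$. Its derivative at
$x$ in the direction $y-x$, which equals $\omega(x)\ip{\nabla f(x)}{y-x}$, is
therefore negative.
\end{remark}

\begin{definition}\label{def:kappa}
For $d\ge1$, let $\kappa_d$ be the supremum of $a(0)/a(1)$ over all real
polynomials $a$ of degree at most $d-1$ such that $a>0$ and $1/a$ is concave on
$[0,1]$.
\end{definition}

By an affine change of variable, $[0,1]$ may be replaced by any compact
interval, and the ratio by $\max a/\min a$. We have $\kappa_1=1$ and
$\kappa_d\ge1$. Finiteness is proved in Section \ref{sec:order}, which does not
depend on Sections \ref{sec:slope}--\ref{sec:sharp}.

\begin{definition}
A closed convex set $K$ is \textit{strip-like} if $K^\infty$ is not a linear
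subspace and some linear function is bounded and nonconstant on $K$.
\end{definition}

The first condition is automatic for an unbounded set containing no line. A
half-strip is strip-like. Cones, and sets whose asymptotic cone has nonempty
interior, are not.

\begin{lemma}\label{lm:poly}
There is a constant $C$, depending only on $d$, such that every univariate
polynomial $p$ of degree at most $d$ with $0\le p\le A$ on $[0,1]$ satisfies
$$|p'(0)|\le CA,\qquad |p''(0)|\le CA,\qquad p'(0)\ge-C\sqrt{A\,p(0)}.$$
\end{lemma}

\begin{proof}
Norms on a finite-dimensional space are equivalent, so $|p'|,|p''|\le C_0A$ on
$[0,1]$ with $C_0=C_0(d)$. Thus $0\le p(0)+sp'(0)+C_0As^2/2$ for $s\in[0,1]$.
If $p(0)=0$, then $p'(0)\ge0$. Otherwise take $s=\sqrt{p(0)/A}$. In both cases
$C=1+C_0$ works. \qed
\end{proof}

In Sections \ref{sec:slope} and \ref{sec:exist} we assume that \textit{$K$ is
closed, convex, and unbounded, and that $f$ is a polynomial of degree at most
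$d$, $d\ge2$, which is quasiconvex and bounded from below on $K$.} Adding a
constant, we may suppose that $f\ge0$ on $K$.

\section{Properties of the Asymptotic Slopes}\label{sec:slope}

For $v\in K^\infty$, let
$$\sigma(v):=\inf\Big\{\liminf_{k\to\infty}\frac{f(x^k)}{t_k}:\
x^k\in K,\ t_k\to+\infty,\ \frac{x^k}{t_k}\to v\Big\}\in[0,+\infty].$$
This is the usual asymptotic function \cite{AT} of $f$ restricted to $K$. The
sequences in its definition need not stay near any ray. We will show that rays
nevertheless determine it. Put
$$a_v(x):=\ip{\nabla f(x)}{v},\qquad
\Lc:=\{v\in K^\infty:\ip{\nabla^2f(x)v}{v}=0\text{ for all }x\in K\}.$$
For $v\in\Lc$ one has
\begin{equation}\label{eq:ray}
f(x+tv)=f(x)+t\,a_v(x),\qquad x\in K,\ t\ge0.
\end{equation}
Since $f$ is bounded from below, it follows that $a_v\ge0$ on $K$. Moreover,
$\sigma(v)\le\inf_Ka_v$.

\begin{lemma}\label{lm:direction}
If $v\in K^\infty$ and $\sigma(v)<+\infty$, then $v\in\Lc$ and $a_v$ is bounded
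on $K$. In particular, $a_v$ is bounded on $K$ for every $v\in\Lc$.
\end{lemma}

\begin{proof}
Choose $x^k\in K$ and $t_k\to+\infty$ with $x^k/t_k\to v$ and
$f(x^k)/t_k\to\rho<+\infty$. Fix $x\in K$. By quasiconvexity, the polynomial
$p_k(s):=f(x+s(x^k-x))$ lies between $0$ and $A_k:=\max\{f(x),f(x^k)\}$ on
$[0,1]$, and $A_k/t_k\to\rho$. We have
$$\frac{p_k''(0)}{t_k^2}\to\ip{\nabla^2f(x)v}{v},\qquad
\frac{p_k'(0)}{t_k}\to a_v(x).$$
By Lemma \ref{lm:poly}, the first limit is $0$ and the second is at most
$C\rho$ in absolute value. The number $C\rho$ does not depend on $x$. \qed
\end{proof}

\begin{lemma}\label{lm:concave}
Let $v\in\Lc$. Then either $a_v=0$ on $K$ or $a_v>0$ on $K$. In the second case
$g_T:=(f-T)/a_v$ is convex on $K_T$ for every $T$, and $1/a_v$ is concave
on $K$.
\end{lemma}

\begin{proof}
Suppose that $a_v(y)=0$ for some $y\in K$. Take $x\in K$ and
$T=\max\{f(x),f(y)\}$. By \eqref{eq:ray}, the closed convex set $K_T$ contains
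$y+\R_+v$. So it contains $x+\R_+v$, and $a_v(x)=0$.

Now let $a_v>0$ on $K$, and let $x,y\in K_T$ and $\theta\in[0,1]$. Put
$$z=(1-\theta)x+\theta y,\qquad \tau=-(1-\theta)g_T(x)-\theta g_T(y)\ge0.$$
The points $x-g_T(x)v$ and $y-g_T(y)v$ belong to $K$, and $f$ equals $T$ at
both. Their convex combination $z+\tau v$ thus lies in $K_T$. By
\eqref{eq:ray}, this means that $g_T(z)\le-\tau$, so $g_T$ is convex on $K_T$.
Any two points of $K$ lie in $K_T$ for large $T$, and $g_T/T\to-1/a_v$ as
$T\to+\infty$. Hence $1/a_v$ is concave. \qed
\end{proof}

\begin{theorem}\label{thm:slope}
One has $\sigma(v)=\inf_Ka_v$ for $v\in\Lc$, and $\sigma(v)=+\infty$ for
$v\in K^\infty\setminus\Lc$.
\end{theorem}

\begin{proof}
The second assertion is contained in Lemma \ref{lm:direction}. Let $v\in\Lc$,
and write $a=a_v$, $\gamma=\inf_Ka$, and $A=\sup_Ka<+\infty$. It remains to
prove that $\sigma(v)\ge\gamma$, and we may assume that $\gamma>0$. Take
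$x^k\in K$ and $t_k\to+\infty$ with $x^k/t_k\to v$ and
$f(x^k)/t_k\to\rho<+\infty$. We must show that $\rho\ge\gamma$.

Fix $b\in K$ and put $T_k=\max\{f(b),f(x^k)\}$, so that $T_k/t_k\to\rho$. By
Lemma \ref{lm:concave}, $g_{T_k}$ is convex on the segment $[b,x^k]$. Therefore
$$0\ge g_{T_k}(x^k)\ge g_{T_k}(b)+\ip{\nabla g_{T_k}(b)}{x^k-b}.$$
Computing the gradient and multiplying by $a(b)$, we obtain
\begin{equation}\label{eq:tangent}
\ip{\nabla f(b)}{x^k-b}\le
\big(T_k-f(b)\big)\Big(1-\frac{\ip{\nabla a(b)}{x^k-b}}{a(b)}\Big).
\end{equation}
The polynomial $s\mapsto a(b+s(x^k-b))-\gamma$ lies between $0$ and $A$ on
$[0,1]$. Lemma \ref{lm:poly} gives a bound that is independent of $k$:
$$\ip{\nabla a(b)}{x^k-b}\ge-C\sqrt{A\,(a(b)-\gamma)}.$$
Insert it in \eqref{eq:tangent}, divide by $t_k$, and let $k\to\infty$. This
yields
$$a(b)\le\rho\Big(1+\frac{C\sqrt{A\,(a(b)-\gamma)}}{\gamma}\Big)
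\qquad\text{for all } b\in K.$$
Letting $a(b)\to\gamma$, we conclude that $\gamma\le\rho$. \qed
\end{proof}

The next proposition compares the slopes on parallel rays.

\begin{proposition}\label{prop:osc}
Let $v\in\Lc$. Then $\sup_Ka_v\le\kappa_d\inf_Ka_v$. If $K$ is not strip-like,
then $a_v$ is constant on $K$.
\end{proposition}

\begin{proof}
By Lemma \ref{lm:concave}, we may assume that $a_v>0$ on $K$. For $x,y\in K$,
the polynomial $s\mapsto a_v(x+s(y-x))$ then satisfies the conditions of
Definition \ref{def:kappa}. Hence $a_v(x)\le\kappa_da_v(y)$.

Suppose that $K$ is not strip-like. If $K^\infty$ is a subspace, then
$-v\in\Lc$. In this case $a_v$ and $a_{-v}=-a_v$ are both nonnegative, so
$a_v=0$ on $K$. Otherwise, every linear function that is bounded on $K$ is
constant on $K$. Fix $b\in K$. Lemmas \ref{lm:poly} and \ref{lm:direction} give
$$|\ip{\nabla a_v(b)}{x-b}|\le C\sup_Ka_v<+\infty\qquad\text{for all }x\in K.$$
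Thus $\ip{\nabla a_v(b)}{x-b}=0$ for all $b,x\in K$, and $a_v$ is constant on
every segment in $K$. \qed
\end{proof}

\begin{remark}
The $q$-asymptotic function \cite{FFV} of $f$ on $K$ is given, for
$v\in K^\infty$, by
$$\sigma_q(v)=\sup_{x\in K}\ \sup_{t>0}\frac{f(x+tv)-f(x)}{t}.$$
It satisfies $\sigma_q\ge\sigma$, with equality for convex functions. For
general quasiconvex functions there is no reverse estimate, as $\sqrt{|x|}$ on
$\R$ shows. Under our assumptions, $\sigma_q(v)=\sup_Ka_v$ on $\Lc$. Hence
Theorem \ref{thm:slope} and Proposition \ref{prop:osc} give
$\sigma\le\sigma_q\le\kappa_d\,\sigma$ on $K^\infty$.
\end{remark}

\section{Existence and Upper Semicontinuity of Solutions}\label{sec:exist}

We first describe the interior of $\Rc(K,f)$ exactly.

\begin{theorem}\label{thm:exact}
One has
\begin{equation}\label{eq:exact}
\inte\Rc(K,f)=\Big\{u\in\R^n:\ip uv+\inf_{x\in K}\ip{\nabla f(x)}{v}>0
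\text{ for all }v\in\Lc\setminus\{0\}\Big\}.
\end{equation}
On this set, $\Sa$ has nonempty compact values and is upper semicontinuous.
\end{theorem}

\begin{proof}
Let $u$ belong to the right-hand side. Fix $x^0\in K$ and $c>f_u(x^0)$. We
claim that the sets $\{x\in K:f_{u'}(x)\le c\}$ are uniformly bounded for $u'$
near $u$. If not, there are $u^k\to u$ and $x^k\in K$ such that
$\|x^k\|\to+\infty$ and $f(x^k)+\ip{u^k}{x^k}\le c$. Passing to a subsequence,
we have $x^k/\|x^k\|\to v\in K^\infty\setminus\{0\}$, and then
$\sigma(v)\le-\ip uv$. By Theorem \ref{thm:slope}, $v\in\Lc$ and
$\ip uv+\inf_Ka_v\le0$. This contradicts the choice of $u$.

For $u'$ near $u$ these sets also contain $x^0$. So $\Sa$ has nonempty compact
values near $u$ and is locally bounded at $u$. It follows that
$u\in\inte\Rc(K,f)$ and that $\Sa$ is upper semicontinuous at $u$.

Conversely, let $u\in\inte\Rc(K,f)$ and $v\in\Lc\setminus\{0\}$. For some
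$\varepsilon>0$, the function $f_{u-\varepsilon v}$ is bounded from below on
$K$. By \eqref{eq:ray}, $\ip uv+a_v(x)\ge\varepsilon\|v\|^2$ for all $x\in K$.
Hence $u$ belongs to the right-hand side. \qed
\end{proof}

The extension of \cite[Theorems 5.2 and 6.2]{H} now follows.

\begin{theorem}\label{thm:domain}
Let $\kappa=\kappa_d$ if $K$ is strip-like, and $\kappa=1$ otherwise. For every
$\lambda\in(0,1/\kappa]$, the map $\Sa$ has nonempty compact values and is
upper semicontinuous on $\lambda\inte\D(K,f)$.
\end{theorem}

\begin{proof}
Let $u\in\inte\D(K,f)$ and $v\in\Lc\setminus\{0\}$. For a small
$\varepsilon>0$, write $u-\varepsilon v=w-\nabla f(x)$ with $w\in(K^\infty)^*$
and $x\in K$. Proposition \ref{prop:osc} gives
$$\ip uv\ge\varepsilon\|v\|^2-a_v(x)>-\sup_Ka_v\ge-\kappa\inf_Ka_v.$$
Since $\inf_Ka_v\ge0$ and $\lambda\kappa\le1$, we get
$\ip{\lambda u}{v}+\inf_Ka_v>0$. Theorem \ref{thm:exact} applies to
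$\lambda u$. \qed
\end{proof}

\begin{example}\label{ex:cubic}
Let $K=[0,\frac12]\times[1,+\infty)$ and $f(x_1,x_2)=x_2(1+x_1^2)$. The
function $1/(1+x_1^2)$ is concave for $|x_1|<1/\sqrt3$. By Remark
\ref{rmk:ratio}, $f$ is pseudoconvex on an open set containing $K$, and clearly
$f\ge1$ on $K$. Here $\Lc=K^\infty=\{0\}\times\R_+$, and
$$\D(K,f)=\R\times[-\tfrac54,+\infty),\qquad
\inte\Rc(K,f)=\R\times(-1,+\infty).$$
The point $u=(0,-\frac98)$ is interior to the domain, but
$f_u(0,x_2)=-x_2/8$ is unbounded from below. Thus convexity cannot simply be
replaced by pseudoconvexity in \cite[Theorem 5.2]{H}.
\end{example}

\section{Sharpness of the Shrinking Factor}\label{sec:sharp}

Let $K$ be closed, convex, and unbounded, and let $d\ge2$. We call
$\lambda\in(0,1]$ \textit{admissible} for $(K,d)$ if
$$\lambda\inte\D(K,f)\subset\Rc(K,f)$$
for every polynomial $f$ of degree at most $d$ that is pseudoconvex on an open
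set containing $K$ and bounded from below on $K$. The following theorem shows
that Theorem \ref{thm:domain} cannot be improved on any set without lines, even
if only existence is required.

\begin{theorem}\label{thm:sharp}
\begin{description}
\item[\rm(a)] If $K$ is not strip-like, then every $\lambda\in(0,1]$ is
admissible.
\item[\rm(b)] If $K$ is strip-like and contains no line, then $\lambda$ is
admissible if and only if $\lambda\le1/\kappa_d$.
\item[\rm(c)] If $K$ is strip-like and contains a line, then $\lambda$ is
admissible if $\lambda\le1/\kappa_d$, and only if $\lambda\le1/\kappa_{d-1}$.
\end{description}
\end{theorem}

\begin{proof}
All the sufficiency statements follow from Theorem \ref{thm:domain}. Let $K$ be
strip-like. Put $W=K^\infty\cap(-K^\infty)$, and let $\Pi$ be the orthogonal
projection onto the subspace $W$. Set $d'=d$ if $W=\{0\}$, and $d'=d-1$
otherwise. Given $\lambda>1/\kappa_{d'}$, we construct a polynomial for which
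the inclusion fails.

We have $K=K'+W$ and $K^\infty=V+W$, where $K'=K\cap W^\perp$ and
$V=(K')^\infty$. The cone $V$ is pointed, and $V\ne\{0\}$ because $K^\infty$ is
not a subspace. Choose $e\in W^\perp$ with $\ip ev>0$ for all
$v\in V\setminus\{0\}$. The function $\ip{e}{\cdot}$ is bounded from below on
$K'$, since otherwise a normalized sequence would converge to a unit vector
$v\in V$ with $\ip ev\le0$. So there is a constant $c$ such that
$t(x):=\ip ex+c\ge1$ on $K$.

By Definition \ref{def:kappa}, there is a polynomial $a$ of degree at most
$d'-1$, positive and with concave reciprocal on $[0,1]$, such that
$\lambda a(0)>a(1)$. Rescaling a bounded nonconstant linear function on $K$, we
obtain an affine function $z$ with $z(K)\subset(0,1)$ whose values on $K$ come
as close to $0$ and $1$ as we wish. As $z$ is bounded on $K$, its gradient is
orthogonal to $K^\infty$, and so $z(K)=z(K')$. We can therefore choose $z$ and
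$x^0,x^1\in K'$ so that
$$\lambda a_0>a_1,\qquad\text{where } a_i:=a(z(x^i)).$$
Define
$$f(x):=\big(t(x)+\|\Pi x\|^2\big)\,a(z(x)).$$
This polynomial has degree at most $d$ and is positive on $K$. By Remark
\ref{rmk:ratio}, it is pseudoconvex on the open convex set
$\{0<z<1,\ t>0\}\supset K$.

Choose $\delta>0$ with $a_1+\lambda\delta-\lambda a_0<0$, and put
$u=(\delta-a_0)e$. We claim that $u\in\inte\D(K,f)$. Every $u'$ near $u$ can be
written as
$$u'=w-a_0e-2a_0y,$$
with $y\in W$ and with $w\in W^\perp$ near $\delta e$. Such a $w$ is
nonnegative on $V$ and vanishes on $W$, so $w\in(K^\infty)^*$. The point
$x^0+y$ lies in $K$, and
$$\nabla f(x^0+y)=a_0e+2a_0y+\beta\nabla z$$
for some $\beta\in\R$. Hence
$u'+\nabla f(x^0+y)=w+\beta\nabla z\in(K^\infty)^*$, which proves the claim.

Finally, for $v\in V\setminus\{0\}$ and $s\ge0$,
$$f_{\lambda u}(x^1+sv)=f_{\lambda u}(x^1)
+s\ip ev\,(a_1+\lambda\delta-\lambda a_0).$$
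This tends to $-\infty$ as $s\to+\infty$. Thus $\lambda u\notin\Rc(K,f)$. \qed
\end{proof}

For functions other than polynomials there is no positive factor, even in the
absence of constraints.

\begin{example}\label{ex:analytic}
Let $K=\R^2$ and $f(x_1,x_2)=(1+x_1^8+x_2^2)^{1/4}$. This function is real
analytic and semialgebraic. It is pseudoconvex, being the fourth root of a
positive smooth convex function. Since $0\le f-x_1^2\le(1+x_2^2)^{1/4}$, it is
weakly homogeneous of degree $2$.

The origin is the only minimizer of $f$. For small $u$, the minimum of $f_u$ on
the closed unit ball is therefore attained at an interior point, so
$u\in-\nabla f(\R^2)$. Hence $0\in\inte\D(K,f)$. On the other hand,
$f(0,x_2)=O(|x_2|^{1/2})$, so $f_u$ is unbounded from below whenever
$u_2\ne0$. Thus $\lambda\inte\D(K,f)\not\subset\Rc(K,f)$ for every $\lambda>0$.
\end{example}

\section{Order of Growth of the Shrinking Factor}\label{sec:order}

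On an interval where a polynomial $a$ is positive, $1/a$ is concave if and only
if
\begin{equation}\label{eq:ineq}
aa''-2(a')^2\ge0.
\end{equation}
We rewrite this condition in a form that involves only integrals of one
polynomial. Put
$$F(s):=s^2a(s),\qquad B:=F'',\qquad \mu(s):=\int_0^s\tau B(\tau)\,d\tau.$$
Then
\begin{equation}\label{eq:F}
F(s)=\int_0^s(s-\tau)B(\tau)\,d\tau,
\end{equation}
and $a\mapsto B$ is a bijection of the space of polynomials of degree at most
$d-1$. From $B=2a+4sa'+s^2a''$ and $\mu=sF'-F=s^2(a+sa')$ we obtain
\begin{equation}\label{eq:id}
s^6\big(aa''-2(a')^2\big)=s^2BF-2\mu^2.
\end{equation}

We use two classical results. First, every polynomial $Q\ge0$ on $[0,1]$ of
degree at most $d$ satisfies
\begin{equation}\label{eq:bern}
Q(0)\le\frac{(d+2)^2}{4}\int_0^1Q.
\end{equation}
This follows from Bernstein's Markov-type inequality for monotone polynomials
\cite{B,Kl}, applied to a primitive of $Q$. It can also be read off from the
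endpoint weights of the Radau and Lobatto quadrature rules. Second, by Bruns'
inequality \cite[Section 6.21]{Sz}, the smallest positive zero of
$\theta\mapsto P_k(\cos\theta)$, where $P_k$ is the Legendre polynomial, is
less than $2\pi/(2k+1)$.

The lower bound combines two densities. One is concentrated at distance about
$d^{-2}$ from the origin. The other has a tail of order $s^{-3}$, as
\eqref{eq:id} requires.

\begin{lemma}\label{lm:N}
For $d\ge2$ there is a polynomial $N\ge0$ of degree at most $d-1$ such that
$\int_0^1N=1$ and $\int_0^1sN(s)\,ds<10/d^2$.
\end{lemma}

\begin{proof}
Let $k=\lfloor(d+1)/2\rfloor$, and let $s_1$ be the smallest zero of
$\ell(s):=P_k(1-2s)$. Bruns' inequality gives $s_1<\pi^2/(2k+1)^2<10/d^2$. Let
$N$ be the multiple of $(\ell(s)/(s-s_1))^2$ with integral $1$ over $[0,1]$.
Its degree is $2k-2\le d-1$. Since $\ell$ is orthogonal on $[0,1]$ to all
polynomials of lower degree, $\int_0^1(s-s_1)N(s)\,ds=0$. \qed
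\end{proof}

\begin{lemma}\label{lm:G}
For $m\ge3$ there is a polynomial $G$ of degree at most $3m$, nonnegative on
$[0,1]$, such that
$$\int_0^1G\le\frac{m^4}{6},\qquad \int_0^1sG(s)\,ds\le\frac{m^2}{2},\qquad
G(s)\ge\frac{27}{64s^3}\ \text{ for } \frac4{m^2}\le s\le1.$$
\end{lemma}

\begin{proof}
Write $s=\sin^2\theta$ and consider the normalized Fej\'er kernel
$$r(s):=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2
=\frac1{m^2}\sum_{i,j=1}^m\cos\big(2(i-j)\theta\big).$$
It is a polynomial in $s$ of degree $m-1$, with $r(0)=1$ and
$0\le r(s)\le\min\{1,1/(m^2s)\}$ on $(0,1]$. Since
$|\sin j\theta|\le|j\sin\theta|$ for integers $j$,
$$1-r(s)=\frac2{m^2}\sum_{i,j=1}^m\sin^2\big((i-j)\theta\big)
\le\frac{2s}{m^2}\sum_{i,j=1}^m(i-j)^2=\frac{m^2-1}{3}\,s.$$
Thus the polynomial $q(s):=(1-r(s))/s$ satisfies
$0\le q(s)\le\min\{m^2/3,1/s\}$ on $(0,1]$, and $q(s)\ge3/(4s)$ on $[4/m^2,1]$.
Take $G=q^3$. Splitting the integrals at $s=3/m^2$ bounds them by
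$m^4/9+m^4/18$ and $m^2/6+m^2/3$, respectively. \qed
\end{proof}

\begin{theorem}\label{thm:order}
One has $\kappa_2=1$ and $\kappa_3=4/3$. For every $d\ge2$,
$$\frac{d^2}{900}\le\kappa_d\le\frac{(d+2)^2}{8}.$$
\end{theorem}

\begin{proof}
An affine polynomial satisfying \eqref{eq:ineq} is constant, so $\kappa_2=1$. A
positive polynomial of degree two satisfying \eqref{eq:ineq} has $a''>0$. After
a translation of the variable and multiplication by a positive constant, it
becomes $s^2+c$. Then \eqref{eq:ineq} reads $3s^2\le c$, so $c\le a\le4c/3$ on
the interval. Both values are attained on $[0,\sqrt{c/3}]$. Hence
$\kappa_3=4/3$.

For the upper bound, let $a$ be as in Definition \ref{def:kappa}. By
\eqref{eq:id}, $B\ge0$ on $[0,1]$. The polynomial $Q(s)=(1-s)B(s)$ has degree
at most $d$. It satisfies $Q(0)=2a(0)$ and, by \eqref{eq:F},
$\int_0^1Q=a(1)$. Now \eqref{eq:bern} gives $a(0)/a(1)\le(d+2)^2/8$.

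The lower bound is trivial for $d<30$. Let $d\ge30$, and put
$m=\lfloor d/10\rfloor\ge3$ and $\varepsilon=4/m^2<1$. With $N$ and $G$ from
Lemmas \ref{lm:N} and \ref{lm:G}, set
$$B:=N+\frac{G}{5m^4}.$$
This polynomial has degree at most $d-1$ and is nonnegative on $[0,1]$. Let $a$
be the corresponding polynomial, defined through \eqref{eq:F}. Note that
$$\int_0^1\tau N(\tau)\,d\tau\le\frac1{10m^2}=\frac{\varepsilon}{40}.$$
For $s\in[\varepsilon,1]$ we therefore have
$$0\le\mu(s)\le\frac1{10m^2}+\frac{1}{5m^4}\cdot\frac{m^2}{2}=\frac1{5m^2},
\qquad B(s)\ge\frac{27}{320\,m^4s^3},$$
and
\begin{equation}\label{eq:Flow}
F(s)\ge\int_0^s(s-\tau)N(\tau)\,d\tau
\ge\int_0^1(s-\tau)N(\tau)\,d\tau\ge\frac{39}{40}\,s.
\end{equation}
Consequently,
$$s^2B(s)F(s)\ge\frac{1053}{12800\,m^4}>\frac{2}{25\,m^4}\ge2\mu(s)^2.$$
By \eqref{eq:Flow} and \eqref{eq:id}, $a$ is positive and $1/a$ is concave on
$[\varepsilon,1]$. Furthermore,
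$$a(\varepsilon)=\frac{F(\varepsilon)}{\varepsilon^2}\ge\frac{39\,m^2}{160},
\qquad a(1)=F(1)\le\int_0^1B\le\frac{31}{30}.$$
Since $d\le10m+9\le13m$, we conclude that
$$\kappa_d\ge\frac{a(\varepsilon)}{a(1)}\ge\frac{117}{496}\,m^2
\ge\frac{117}{496\cdot169}\,d^2>\frac{d^2}{900}.$$
This completes the proof. \qed
\end{proof}

Combining Theorems \ref{thm:sharp} and \ref{thm:order}, we obtain the following
description of when the unshrunk domain still guarantees existence.

\begin{corollary}
Let $K$ be closed, convex, and unbounded, suppose that $K$ contains no line,
and let $d\ge2$. Then $\lambda=1$ is admissible for $(K,d)$ if and only if
$d=2$ or $K$ is not strip-like. If $K$ is strip-like, the largest admissible
$\lambda$ equals $3/4$ for $d=3$, and it lies between $8/(d+2)^2$ and $900/d^2$
for every $d$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AT} Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in
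Optimization and Variational Inequalities. Springer, New York (2003)

\bibitem{BK} Belousov, E.G., Klatte, D.: A Frank--Wolfe type theorem for convex
polynomial programs. Comput. Optim. Appl. \textbf{22}, 37--48 (2002)

\bibitem{B} Bernstein, S.N.: Le\c{c}ons sur les propri\'et\'es extr\'emales et
la meilleure approximation des fonctions analytiques d'une variable r\'eelle.
Gauthier-Villars, Paris (1926)

\bibitem{FP} Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational
Inequalities and Complementarity Problems. Springer, New York (2003)

\bibitem{FFV} Flores-Baz\'an, F., Flores-Baz\'an, F., Vera, C.: Maximizing and
minimizing quasiconvex functions: related properties, existence and optimality
conditions via radial epiderivatives. J. Global Optim. \textbf{63}, 99--123
(2015)

\bibitem{GP} Gowda, M.S., Pang, J.-S.: On the boundedness and stability of
solutions to the affine variational inequality problem. SIAM J. Control Optim.
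\textbf{32}, 421--441 (1994)

\bibitem{GS} Gowda, M.S., Sossa, D.: Weakly homogeneous variational
inequalities and solvability of nonlinear equations over cones. Math. Program.
\textbf{177}, 149--171 (2019)

\bibitem{H} Hieu, V.T.: On the nonemptiness and boundedness of solution sets of
weakly homogeneous optimization problems. arXiv:2001.09436 (2020)

\bibitem{Kl} Klurman, O.: V. Markov's problem for $k$-absolutely monotone
polynomials and applications. Jaen J. Approx. \textbf{11}, 139--149 (2019)

\bibitem{LTN} Lara, F., Tuyen, N.V., Nghi, T.V.: Weak sharp minima at infinity
and solution stability in mathematical programming via asymptotic analysis.
arXiv:2410.04695 (2024)

\bibitem{LLP} Lee, J.H., Li, X., Pham, T.-S.: An extension of the Frank--Wolfe
theorem. arXiv:2612.08692 (2026)

\bibitem{N} Nguyen, V.: Attainment boundaries and escape rates in
asymptotically conic optimization. arXiv:2608.10341 (2026)

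\bibitem{PA} Phu, H.X., An, P.T.: Stable generalization of convex functions.
Optimization \textbf{38}, 309--318 (1996)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer,
Berlin (1998)

\bibitem{Sz} Szeg\H{o}, G.: Orthogonal Polynomials, 4th edn. American
Mathematical Society, Providence (1975)

\end{thebibliography}

\end{document}
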